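# A Speed Limit for Memoryless System State Estimation on 2-Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Proximal Point scheme for least-squares estimation from relative measurements, each agent stores one number and updates it by a fixed rule from its neighbors' estimates and its incident measurements. This work bounds what can be gained by any other such rule that is locally Lipschitz, is directionally differentiable and leaves the least-squares solutions at rest. Let $\lambda$ be the smallest nonzero eigenvalue of the normalized Laplacian. On a 2-connected network, the worst-case local convergence rate at almost every equilibrium is at least $(1-\lambda)/(1+\lambda)$, and at least $1-\lambda$ if the network is bipartite. Both bounds are sharp to first order in $\lambda$. For nonsmooth rules, taking the worst initial condition is essential. On bipartite networks, a one-sided penalty with a local initialization halves the excess cost in a number of steps of the order of the square root of the maximum commute time. On even rings of $n$ agents, this is $O(n)$ instead of order $n^2$.

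## 1. Introduction

Clock synchronization, sensor calibration and localization all require a group of agents to recover their states from noisy differences between neighbors. The least-squares (LS) estimate can be computed by a Jacobi iteration (Barooah and Hespanha, 2007), which needs no memory beyond the current estimate and no iteration counter.

Several works tune this iteration. Fabris et al. (2019) damp it uniformly. Fabris et al. (2020) introduce a Proximal Point (PP) penalty $\rho\ge0$, which restores convergence on bipartite networks, and they bound its optimal value $\rho^\star$. Fabris et al. (2021) allow each agent its own, possibly negative, regularization parameter and obtain better rates. These works do not say how much room is left for other rules of the same kind.

Two limitations are known in related settings. For positive definite systems, Jacobi scaling is the best diagonal scaling when the sparsity graph is bipartite (Forsythe and Straus, 1955), and it is close to the best for sparse matrices (van der Sluis, 1969). For average consensus, Olshevsky and Tsitsiklis (2011) show by linearization that smooth memoryless rules need order $n^2$ steps on a line. These results do not cover rules with a kink at the equilibrium. Acceleration is classical when additional memory (Muthukrishnan et al., 1998) or an update schedule (Young, 1954) is available.

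The main contribution of this work is a lower bound for nonlinear and nonsmooth memoryless rules, under the assumptions listed in the abstract. On a 2-connected network, every such rule is shown to act, to first order and at almost every equilibrium, as a PP scheme with separate penalties for upward and downward moves (Prop. 1). A topological argument then produces a slow trajectory for all values of these penalties, whatever their signs and sizes (Props. 2 and 3). In particular, whenever $\rho^\star=0$, the spectral gap of the PP scheme can at most be doubled, and the factor 2 is best possible. The second contribution is a nonsmooth rule that, on bipartite networks such as large even rings and square grids, beats the bound on an open cone of initial conditions (Prop. 4). No differentiable rule does so.

Sec. 2 defines the class of schemes and Sec. 3 derives their PP form. Sec. 4 contains the convergence analysis. Sec. 5 discusses specific topologies, and Sec. 6 concludes.

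## 2. Memoryless State Estimation Problem

### 2.1 Network Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple connected graph on $n\ge3$ vertices. It has neighborhoods $\mathcal N_i$, degrees $d_i$, minimum degree $d_m$ and maximum degree $d_M$. It is *2-connected* if it stays connected after the removal of any one vertex.

The adjacency, degree and Laplacian matrices are $A$, $D$ and $L=D-A$. The eigenvalues of $D^{-1}L$ are $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}\le2$. Write $\lambda=\lambda_1$ and $\varsigma=(\lambda_1+\lambda_{n-1})/2$.

The space $X=\{g\in\mathbb R^n:\mathbf 1^\top g=0\}$ is the range of $L$. Throughout, it carries the inner product and norm
$$\langle p,q\rangle=p^\top L^\dagger q,\qquad \|p\|^2=\langle p,p\rangle ,$$
where $L^\dagger$ is the pseudo-inverse.

### 2.2 Problem Statement

Given the measurements $\tilde x=(\tilde x_{ij})_{i\in\mathcal V,\,j\in\mathcal N_i}$, the agents minimize
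$$h(x)=\frac12\sum_i\sum_{j\in\mathcal N_i}(x_i-x_j+\tilde x_{ij})^2 .$$
Put $z_{ij}=(\tilde x_{ij}-\tilde x_{ji})/2$. The *residual* $g=\frac12\nabla h\in X$ has entries
$$g_i=\sum_{j\in\mathcal N_i}(x_i-x_j+z_{ij}).$$
If $x^\star$ is any minimizer and $e=x-x^\star$, then $g=Le$, and the *excess cost* is
$$\Delta=h(x)-h(x^\star)=e^\top Le=\|g\|^2 .$$
The pairs $(x^\star,\tilde x)$ with $g=0$ form a linear space $\mathcal M$. "Almost every" refers to Lebesgue measure on $\mathcal M$.

The *view* of agent $i$ is $\xi_i=\big(x_i,(x_j,\tilde x_{ij},\tilde x_{ji})_{j\in\mathcal N_i}\big)$. A *memoryless scheme* is an iteration
$$x_i(k+1)=x_i(k)-\phi_i(\xi_i(k)),\qquad i\in\mathcal V. \tag{1}$$
The functions $\phi_i$ may differ among agents and may be designed with full knowledge of $\mathcal G$. The scheme is *admissible* if:

- **(A1)** for all measurements, every minimizer of $h$ is an equilibrium;
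- **(A2)** each $\phi_i$ is locally Lipschitz and has one-sided directional derivatives everywhere.

Condition (A2) holds for every rule composed of finitely many $C^1$ functions, maxima and minima. The PP scheme $\Sigma_\rho$ is the case
$$\phi_i=\frac{2g_i}{2d_i+\rho}. \tag{2}$$
The schemes of Fabris et al. (2019, 2021) are also admissible.

The *rate* $\mathfrak r$ at $(x^\star,\tilde x)\in\mathcal M$ is the infimum of the numbers $\theta>0$ such that, for some $C$,
$$\Delta(k)\le C\theta^{2k}\Delta(0)\quad\text{for all }k\ge0 \tag{3}$$
and all $x(0)$ in some neighborhood of $x^\star$. The *gap* is $1-\mathfrak r$. For $\Sigma_\rho$, the rate is the second largest eigenvalue modulus $\mathfrak r_\rho$ of the update matrix, and $\rho^\star$ minimizes it over $\rho\ge0$.

**Problem 1.** Determine how small $\mathfrak r$ can be for an admissible scheme.

## 3. PP Form of the Admissible Schemes

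### 3.1 Preliminary Observations

An agent with zero residual cannot rule out that the whole network has already converged.

**Lemma 1.** If $\mathcal G$ is 2-connected, the linear map $(x^\star,\tilde x)\mapsto\xi_i$ sends $\mathcal M$ onto the hyperplane $Z_i=\{\xi_i:g_i=0\}$. Hence (A1) forces $\phi_i=0$ on $Z_i$.

*Proof.* Extend a given $\xi_i\in Z_i$ arbitrarily to all states and measurements. The residuals of the agents other than $i$ then sum to zero. Since $\mathcal G-i$ is connected, the range of its incidence matrix consists of all zero-sum vectors. These residuals can therefore be cancelled by changing the measurements on the edges of $\mathcal G-i$. Such changes leave $\xi_i$ unaltered. $\square$

### 3.2 Derivation of the First-Order Dynamics

**Proposition 1.** Let $\mathcal G$ be 2-connected and let (1) be admissible. For almost every $(x^\star,\tilde x)\in\mathcal M$ there are real numbers $\alpha_i^+,\alpha_i^-$ with the following property. Define
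$$\sigma_i(s)=\begin{cases}\alpha_i^+s,&s\ge0,\\ \alpha_i^-s,&s\le0,\end{cases}\qquad \Phi(g)=g-L\sigma(g), \tag{4}$$
where $\sigma$ acts entrywise. Then, for every $e\in\mathbb R^n$ and every fixed $k$, the trajectory from $x(0)=x^\star+te$ satisfies
$$g(k)=t\,\Phi^k(Le)+o(t)\qquad(t\downarrow0). \tag{5}$$

*Proof.* Fix $i$ and use linear coordinates $\xi_i=(c,s)$, with $c\in Z_i$ and $s=g_i$. By Lem. 1, $\phi_i(c,0)=0$. By (A2), the functions $f_t(c)=\phi_i(c,t)/t$, $0<t\le1$, are uniformly bounded on compact sets and have a pointwise limit $\alpha_i^+(c)$ as $t\downarrow0$. By dominated convergence, they also converge in $L^1_{\rm loc}(Z_i)$.

Fix a direction $(w,s)$ with $s>0$. Translations are continuous in $L^1_{\rm loc}$, so
$$\frac{\phi_i(c+tw,ts)}{t}=s\,f_{ts}(c+tw)\longrightarrow s\,\alpha_i^+(c)\quad\text{in }L^1_{\rm loc}.$$
The left side converges pointwise to the derivative of $\phi_i$ at $(c,0)$ in the direction $(w,s)$. This derivative thus equals $s\,\alpha_i^+(c)$ for almost every $c$. The case $s<0$ is identical and defines $\alpha_i^-(c)$.

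Apply this to a countable dense set of directions. Directional derivatives of a locally Lipschitz function are Lipschitz in the direction. Hence, outside one null subset of $Z_i$, the derivative equals $\sigma_i(s)$ for all $(w,s)$. By the surjectivity in Lem. 1, the preimage of this null set is null in $\mathcal M$.

Outside the union of these $n$ preimages, one step maps $x^\star+te$ to $x^\star+t(e-\sigma(Le))+o(t)$. The update is locally Lipschitz, so the same holds for the input $x^\star+te+o(t)$. Induction on $k$ and multiplication by $L$ give (5). $\square$

Comparison with (2) shows that (4) is a PP scheme with penalties $\rho_i^\pm=2/\alpha_i^\pm-2d_i$, selected by the direction of the move. A zero slope corresponds to an infinite penalty.

## 4. Convergence Analysis

The map $\Phi$ is positively homogeneous but in general not linear. If $\Phi(p)=-\theta p$, nothing follows about $\Phi(-p)$, so a negative eigenvalue does not yield a trajectory. Its role is taken below by two rays that $\Phi$ exchanges.

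### 4.1 Spectral Properties of $\Phi$

A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. Comparing two vectors that differ only in their signs is the idea of Forsythe and Straus (1955). Here both vectors must also have zero sum.

**Lemma 2.** Let $\lambda<1$. There are a sign matrix $S$ and a nonzero $b\in X$ such that
$$Sb\in X,\qquad \|b\|^2\le\mu\|Sb\|^2, \tag{6}$$
with $\mu=\lambda$. If $\mathcal G$ is bipartite, one can take $\mu=\lambda/(2-\lambda)$.

*Proof.* Let $Lv=\lambda Dv$ with $v\ne0$.

If $\mathcal G$ is bipartite, let $S$ be $+1$ on one class and $-1$ on the other. Then $LSv=(2-\lambda)DSv$. Both $b=DSv$ and $Sb=Dv$ lie in the range of $L$. Their squared norms are $v^\top Dv/(2-\lambda)$ and $v^\top Dv/\lambda$, which gives (6).

In general, split $v=v_+-v_-$ into its positive and negative parts. Both are nonzero, since $\mathbf 1^\top Dv=0$. Put $w=v_+^\top Av_-\ge0$. The eigenvalue equation gives $v_\pm^\top Lv_\pm=\lambda v_\pm^\top Dv_\pm-w$. Hence every $y=sv_++tv_-$ satisfies
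$$y^\top Ly=\lambda\,y^\top Dy-w(s+t)^2 .$$

For independent uniform signs, $(Sv_+)^\top A(Sv_+)$ has mean zero, and so does $(Sv_-)^\top A(Sv_-)$. The two supports are disjoint, so some $S$ makes both quantities nonpositive. After reversing all signs on the support of $v_-$ if necessary, $w'=(Sv_+)^\top A(Sv_-)$ lies in $[0,w]$. Then
$$(Sy)^\top L(Sy)\ge y^\top Dy-2st\,w' .$$
Since $2\lambda st\,w'\le w(s+t)^2$ for all real $s,t$, it follows that
$$y^\top Ly\le\lambda\,(Sy)^\top L(Sy). \tag{7}$$

Choose $(s,t)\ne(0,0)$ satisfying the single linear equation $\mathbf 1^\top SLSy=0$, and set $b=LSy$. Then $b,Sb\in X$. The Cauchy–Schwarz inequality and (7) give
$$\|b\|^2=y^\top Sb\le\|Sb\|\,(y^\top Ly)^{1/2}\le\sqrt\lambda\,\|Sb\|\,\|b\|.$$

It remains to exclude $b=0$. In that case $Sy$ is constant, and so is $y$ by (7). As $y\neq0$, this forces $S=\pm I$. But then $(1-\lambda)v_+^\top Dv_+=v_+^\top Av_+-w\le0$, contradicting $\lambda<1$. $\square$

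The next proof uses the standard deformation method of critical point theory (Rabinowitz, 1986).

**Proposition 2.** Suppose that (6) holds for a sign matrix $S$, a nonzero $b\in X$ and some $\mu\in(0,1)$. Put $\theta_0=(1-\mu)/(1+\mu)$. For all real slopes $\alpha_i^\pm$ in (4), there are $\theta\ge\theta_0$ and nonzero $p,q\in X$ with
$$\Phi(p)=\theta q,\qquad\Phi(q)=\theta p. \tag{8}$$

*Proof.* Define
$$Q(g)=\sum_i g_i\sigma_i(g_i),\qquad J(g)=\tfrac12\big(\|g\|^2-Q(g)\big).$$
The function $J$ is $C^1$ and positively homogeneous of degree two. Its gradient for the inner product of $X$ is the Lipschitz map $\Phi$. Thus the solutions of (8) are the critical points of
$$H_\theta(p,q)=\theta\langle p,q\rangle-J(p)-J(q)$$
on $X\times X$. For $\theta>0$, if one of $p,q$ vanishes in (8), so does the other.

Assume, for a contradiction, that $H_\theta$ has no nonzero critical point for any $\theta\ge\theta_0$. Let $P_\theta=\{H_\theta>0\}$, let $\mathbb S$ be the unit sphere of $X$, and let $\iota(a)=(a,a)$ for $a\in\mathbb S$.

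*Step 1: $\iota$ maps $\mathbb S$ into $P_\theta$ for all $\theta\ge\theta_0$.* Let $p$ maximize $J$ on $\mathbb S$. The Lagrange multiplier rule and Euler's identity give $\Phi(p)=2J(p)\,p$. So $(p,p)$ solves (8) with $\theta=2J(p)$, and the assumption forces $2J(p)<\theta_0$. This proves the claim. It also shows that
$$Q(g)>(1-\theta_0)\|g\|^2\qquad\text{for all } g\in X\setminus\{0\}. \tag{9}$$

*Step 2: $\iota$ is null-homotopic in $P_{\theta_0}$.* Take $(a,t)\in X\times\mathbb R$, not both zero. Reversing the sign of $b_i$ only exchanges the $i$-th terms of $Q(a+tb)$ and $Q(a-tb)$. Since $Sb\in X$, (9) yields
$$
\begin{aligned}
Q(a+tb)+Q(a-tb)&=Q(a+tSb)+Q(a-tSb)\\
&>2(1-\theta_0)\big(\|a\|^2+t^2\|Sb\|^2\big).
\end{aligned}
$$
On substitution into $H_{\theta_0}$, the terms in $\|a\|^2$ cancel:
$$H_{\theta_0}(a+tb,a-tb)>t^2\Big[(1-\theta_0)\|Sb\|^2-(1+\theta_0)\|b\|^2\Big]\ge0 .$$
The last inequality is (6), because $(1-\theta_0)/(1+\theta_0)=\mu$. Hence
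$$(a,t)\mapsto\big((1-t)a+tb,\ (1-t)a-tb\big),\qquad a\in\mathbb S,\ t\in[0,1],$$
contracts $\iota$ to the point $(b,-b)$ inside $P_{\theta_0}$.

*Step 3: $\iota$ is not null-homotopic in $P_{\theta_1}$ for large $\theta_1>\theta_0$.* If $\theta_1\ge2\max_{\mathbb S}|J|$, then $H_{\theta_1}(p,-p)\le0$ for all $p$. The map $(p,q)\mapsto(p+q)/\|p+q\|$ is then continuous on $P_{\theta_1}$ and is a left inverse of $\iota$. A contraction of $\iota$ would therefore contract the sphere $\mathbb S$, which is impossible.

*Step 4: deformation.* For $w=(p,q)\ne0$ and $\theta\in[\theta_0,\theta_1]$, consider
$$\frac{dw}{d\theta}=-\langle p,q\rangle\,\frac{\nabla H_\theta(w)}{\|\nabla H_\theta(w)\|^2}.$$
By the assumption, compactness and homogeneity, $\|\nabla H_\theta(w)\|\ge c\|w\|$ for some $c>0$. The vector field is thus locally Lipschitz and bounded by a constant times $\|w\|$. Its solutions exist on the whole interval, in both directions, and never reach zero. Along them $H_\theta(w(\theta))$ is constant.

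Flowing from $\theta$ back to $\theta_0$ therefore gives homeomorphisms $F_\theta:P_\theta\to P_{\theta_0}$, with $F_\theta(w)$ jointly continuous. By Step 1, $F_\theta\circ\iota$ is a homotopy in $P_{\theta_0}$ from $\iota$ to $F_{\theta_1}\circ\iota$. By Step 2, the latter map is null-homotopic. Composing with $F_{\theta_1}^{-1}$ contradicts Step 3. $\square$

### 4.2 Convergence Limits of the Admissible Schemes

The main result now follows. Its bounds are trivial when $\lambda\ge1$.

**Proposition 3.** Let $\mathcal G$ be 2-connected with $\lambda<1$, and set
$$\theta_0=\begin{cases}1-\lambda,&\mathcal G\text{ bipartite},\\[2pt] \dfrac{1-\lambda}{1+\lambda},&\text{otherwise.}\end{cases}$$
For every admissible scheme and almost every $(x^\star,\tilde x)\in\mathcal M$, there is a nonconstant vector $e$ such that the trajectories from $x(0)=x^\star+te$ satisfy
$$\lim_{t\downarrow0}\frac{\Delta(k)}{\Delta(0)}\ge\theta_0^{2k}\qquad\text{for every }k\ge0 .$$
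In particular, $\mathfrak r\ge\theta_0$.

*Proof.* Take $\Phi$ from Prop. 1. Lem. 2 and Prop. 2 give a solution of (8) with $\theta\ge\theta_0$. Label it so that $\|p\|\le\|q\|$. By homogeneity, $\Phi^k(p)$ is $\theta^kp$ or $\theta^kq$, so $\|\Phi^k(p)\|\ge\theta_0^k\|p\|$. Now apply (5) with $e=L^\dagger p$. $\square$

**Corollary 1.** Let $\chi=1$ if $\varsigma\le1$, and $\chi=1+\lambda d_M/(2d_m)$ otherwise. In the setting of Prop. 3, almost everywhere on $\mathcal M$,
$$1-\mathfrak r\le2\chi\,(1-\mathfrak r_{\rho^\star}).$$
If $\mathcal G$ is bipartite, the factor 2 can be dropped.

*Proof.* It suffices to show that $1-\mathfrak r_{\rho^\star}\ge\lambda/\chi$. If $\varsigma\le1$, then $\mathfrak r_0=1-\lambda$. Otherwise take $\rho=\lambda d_M$, so that
$$(1+\lambda/2)D\preceq D+\tfrac\rho2I\preceq\chi D.$$
By the min–max principle, the nonzero eigenvalues of $(D+\frac\rho2I)^{-1}L$ lie between $\lambda/\chi$ and $2/(1+\lambda/2)\le2-\lambda/\chi$. $\square$

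The case $\varsigma\le1$ is exactly the case $\rho^\star=0$ (Fabris et al., 2020).

**Remark 1.** If the $\phi_i$ are differentiable, then $\Phi$ is linear, and its spectral radius is at least $\theta_0$. Suppose that (3) holds merely for small initial errors in a nonempty open cone. Such a cone contains a basis, so (5) and linearity still give $\theta\ge\theta_0$. For nonsmooth rules this conclusion fails, as shown next.

### 4.3 Convergence Properties of a One-Sided Scheme

Let $R$ be the largest effective resistance between two vertices, that is, the least constant with $(e_i-e_j)^2\le R\,e^\top Le$ for all $e,i,j$. The maximum commute time of the random walk on $\mathcal G$ is $2|\mathcal E|R$ (Chandra et al., 1996). Fix $\tau\ge\sqrt{|\mathcal E|R}$. Since $R\ge1/d_m$, one has $\tau\ge1$. Consider the admissible scheme
$$\Sigma_\downarrow:\quad x_i(k+1)=x_i(k)-\frac{\omega}{d_i}\max\{g_i(k),0\},\qquad\omega=\frac{2\tau}{\tau+1}.$$
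Upward moves have an infinite penalty, and downward moves have the penalty $-d_i(1-1/\tau)$. Downward moves suffice because only the differences between states matter.

The local step is that of the relaxation method for linear inequalities (Agmon, 1954; Motzkin and Schoenberg, 1954). For $\omega=1$ it is the toppling rule of the divisible sandpile (Levine and Peres, 2009). On a bipartite network, the signs of the residuals can generate the alternating schedule of successive over-relaxation (Young, 1954). The truncation remains active, so the linear theory of that method does not apply.

**Proposition 4.** On every connected graph and from every initial state, $\Sigma_\downarrow$ gives $\Delta(k)\to0$. If $\mathcal G$ is bipartite with classes $\mathcal V_0,\mathcal V_1$, and $g_i(0)\le0$ for all $i\in\mathcal V_1$, then
$$\Delta(k)\le2^{-\lfloor k/T\rfloor}\Delta(0),\qquad T=\lceil25\tau\rceil. \tag{10}$$

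The sign condition is met by the local initialization $x_i(0)=0$ on $\mathcal V_0$ and $x_i(0)=-d_i^{-1}\sum_{j\in\mathcal N_i}z_{ij}$ on $\mathcal V_1$. It also holds on an open cone of initial errors around the indicator vector of $\mathcal V_0$.

*Proof.* Let $u(k)=x(k)-x(k+1)\ge0$ and $K_k=(u(k)^\top Du(k))^{1/2}$. Then $u(k)^\top g(k)=K_k^2/\omega$. Since $2/\omega-1=1/\tau$,
$$\Delta(k+1)=\Delta(k)-\frac{K_k^2}{\tau}-u(k)^\top Au(k).$$
As $u(k)^\top Au(k)\ge0$, the excess cost is nonincreasing and
$$\sum_{k\ge0}K_k^2\le\tau\Delta(0). \tag{11}$$
Thus the positive part of $g(k)$ tends to zero. The entries of $g(k)$ sum to zero, so $g(k)\to0$, which proves the first claim. Moreover, $u^\top Lu\le u^\top Du$ for $u\ge0$, so
$$K_k^2=\omega\,u(k)^\top Le(k)\le2K_k\sqrt{\Delta(0)}. \tag{12}$$

For the second claim, read the index of $\mathcal V_k$ modulo 2. Suppose that $g(k)\le0$ on $\mathcal V_{k+1}$, as holds for $k=0$. Then $u(k)$ is supported on $\mathcal V_k$, and for $i\in\mathcal V_k$,
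$$g_i(k+1)=g_i(k)-d_iu_i(k)\le-(1-1/\omega)\,d_iu_i(k)\le0 .$$
By induction, the two classes alternate forever. Combine the last display with $g_i(k)\le d_iu_i(k)/\omega$ on $\mathcal V_k$. This gives, entrywise and for $k\ge1$,
$$2g(k)\le\Big(1+\frac1\tau\Big)Du(k)-\Big(1-\frac1\tau\Big)Du(k-1). \tag{13}$$

Let $\Pi$ subtract the degree-weighted mean from a vector. It is an orthogonal projection for the inner product defined by $D$. Put
$$B=\sqrt{R\,\Delta(0)},\qquad y(k)=\Pi e(k)+B\mathbf 1,\qquad W_k=y(k)^\top Du(k).$$
By the definition of $R$, one has $0\le y_i(k)\le2B$. The degrees in each class sum to $|\mathcal E|$, so Cauchy–Schwarz gives
$$0\le W_k\le2B\sqrt{|\mathcal E|}\,K_k\le2\tau\sqrt{\Delta(0)}\,K_k. \tag{14}$$
Since $y(k)=y(k-1)-\Pi u(k-1)$, also
$$y(k)^\top Du(k-1)\ge W_{k-1}-K_{k-1}^2 .$$

Now multiply (13) by the nonnegative vector $y(k)$, and use $y(k)^\top g(k)=\Delta(k)$:
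$$2\Delta(k)\le\frac2\tau W_k+\Big(1-\frac1\tau\Big)(W_k-W_{k-1})+K_{k-1}^2 .$$
Sum over $k=1,\dots,T$. By monotonicity of $\Delta$ and by (11), (12) and (14),
$$2T\Delta(T)\le\frac2\tau\sum_{k=1}^TW_k+W_T+\tau\Delta(0)\le\big(4\sqrt{T\tau}+5\tau\big)\Delta(0).$$
For $T\ge25\tau$, the right side is at most $T\Delta(0)$, so $\Delta(T)\le\Delta(0)/2$. At time $T$ the sign condition holds again for one of the two classes. Repeating the argument proves (10). $\square$

## 5. Case Studies

### 5.1 Topologies on Which the Bounds Are Sharp

Join two copies of $K_m$ by a perfect matching, with $m\ge4$ even. This graph is $m$-regular and 2-connected, and the nonzero eigenvalues of $L$ are $2$, $m$ and $m+2$. Thus $\lambda=2/m$, $\varsigma\le1$ and $\mathfrak r_{\rho^\star}=1-2/m$. The rule $\phi_i=2g_i/(m+4)$, which belongs to the family of Fabris et al. (2021), has rate $m/(m+4)$.

This rate is exactly optimal among all admissible schemes, almost everywhere on $\mathcal M$. Indeed, take a zero-sum vector $s\in\{\pm1\}^m$, and let $b=(s,-s)$ and $S=\operatorname{diag}(s,s)$. Then $Lb=(m+2)b$ and $LSb=2Sb$. So (6) holds with $\mu=2/(m+2)$, and Props. 1 and 2 give $\mathfrak r\ge m/(m+4)$.

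The ratio of the optimal gap to the PP gap is $2m/(m+4)$, which tends to 2. The constant in Cor. 1 is therefore best possible.

On any bipartite graph, the rule $\phi_i=2g_i/((2+\lambda)d_i)$ has rate
$$\frac{2-\lambda}{2+\lambda}=1-\lambda+\frac{\lambda^2}{2+\lambda}.$$
Hence Prop. 3 determines the optimal rate of a 2-connected bipartite network to within $\lambda^2/2$.

### 5.2 Other Topologies

*Rings and grids.* On an even ring, $R=n/4$ and $\lambda=1-\cos(2\pi/n)$. By Prop. 3, every admissible scheme needs at least order $n^2$ steps to halve the excess cost from some initial states. From its local initialization, $\Sigma_\downarrow$ with $\tau=n/2$ halves it every $25n/2$ steps.

On a square grid with $n$ vertices, $\lambda=\Theta(1/n)$ and $R=O(\log n)$ (Chandra et al., 1996). The corresponding numbers of steps are $\Omega(n)$ and $O(\sqrt{n\log n})$. On expanders, (10) gives no improvement over $\Sigma_{\rho^\star}$.

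*Cut vertices.* The assumption of 2-connectivity cannot be dropped. On a rooted tree, let the root stay at rest and let $\phi_i=x_i-x_j+z_{ij}$, where $j$ is the parent of $i$. This scheme is admissible and terminates in finitely many steps.

Next, join $K_a$ and $K_c$, with $a,c\ge3$, by one edge $\{o,o'\}$, where $o\in K_a$. Summing the residuals over $K_a$ shows that the term $x_o-x_{o'}+z_{oo'}$ vanishes at every minimizer. The following rule is therefore admissible:

- the agents of $K_c$ use $\phi_i=g_i/c$, with the bridge term omitted;
- agent $o$ uses $\phi_o=x_o-x_{o'}+z_{oo'}$;
- the other agents of $K_a$ use $\phi_i=2g_i/(a+1)$.

After two steps, the error is constant on $K_c\cup\{o\}$. The remaining block of $L$ has eigenvalues $1$ and $a$, so the rate is $(a-1)/(a+1)$. For the network $SW_{9,27}$, where $a=9$ and $c=27$, this is $0.8$, whereas $(1-\lambda)/(1+\lambda)\approx0.974$.

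The table applies these results to four networks of Fabris et al. (2020), from which the values of $\lambda$ and $\mathfrak r_{\rho^\star}$ are taken.

| Topology | 2-connected | $\lambda$ | $\mathfrak r_{\rho^\star}$ | Best admissible rate |
|---|---|---|---|---|
| Circulant $C_{36}(1,2)$ | yes | 0.0377 | 0.9623 | $\ge0.927$ |
| Bipartite Cayley $\Gamma_{36}(3)$ | yes | 0.1181 | 0.8885 | $\ge0.881$ |
| Small-world $SW_{9,27}$ | no | 0.0133 | 0.9867 | $\le0.8$ |
| Star $\mathcal S_{36}$ | no | 1 | 0.4868 | $0$ |

## 6. Conclusions

On a 2-connected network, an admissible scheme has gap at most $2\lambda/(1+\lambda)$ at almost every equilibrium, and at most $\lambda$ if the network is bipartite. The PP scheme is within the factor $2\chi$, respectively $\chi$, of this limit. A one-sided penalty is much faster on large even rings and square grids when suitably initialized, and the lower bound shows that some restriction on the initial state is unavoidable.

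Two questions are not settled here. One is whether Prop. 3 extends to Lipschitz rules without directional derivatives. The other is whether an analogue of Prop. 4 holds on nonbipartite networks.
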